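# Sharp Limits of Normal Inference for the Weibull Shape in Accelerated Life Testing Under Adaptive Progressive Hybrid Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how far asymptotic normality of the Weibull shape estimator extends under adaptive progressive hybrid censoring (APHC). Throughout, the number of failures $m$ grows and the number of units is $n=O(m)$. We find all limit laws of the studentized maximum likelihood estimator. Normality holds when the intermediate removals are $o(\sqrt m)$, and it can fail when they are at most $\varepsilon\sqrt m$. The worst-case lower-tail probability is obtained exactly: a nominal 2.5% becomes 6.16%. For some plans with a single removal, no choice of centre makes an interval of Wald length locally uniformly valid. When the estimates from $K$ stress levels are regressed on the stresses, the smallest one-sided critical value that is asymptotically valid for all designs is $\sqrt{K_+/2+bK_-}+O(1)$. Here $K_\pm$ count the positive and negative regression weights, and $b\approx0.405$. The designs that approach these worst cases are heavily censored, with threshold times matched to the lifetime distribution.

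## 1 Introduction and Background

In accelerated life testing (ALT), lifetimes are recorded at several elevated stresses, and a regression on stress carries the conclusions to use conditions. Surviving units are often withdrawn along the way. The APHC scheme of Ng et al. (2009) follows a fixed withdrawal plan up to a threshold time, and then suspends withdrawals until the required number of failures is reached. This adaptation leaves the form of the likelihood unchanged, so maximum likelihood (ML) estimates are usually reported with normal confidence intervals.

Lin et al. (2009) studied Weibull estimation under APHC. Cramer and Iliopoulos (2010) showed that normalized exponential spacings remain independent under adaptive withdrawal. Lin and Balakrishnan (2011) obtained asymptotic normality of ML estimators under non-adaptive progressive censoring. Ye et al. (2014) proposed a bias correction under APHC and compared intervals by simulation. Our starting point is Konar et al. (2026), who fit a Weibull law at each stress level and regress the estimates on temperature and voltage. Their normality theorem concerns the shape parameter. It assumes equal removals and $m/n\to\rho>0$, and it treats the case in which all failures precede the threshold. We ask how far these restrictions can be relaxed, and what happens to the regression beyond that point.

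Non-normal limits are familiar in other adaptive experiments; see Zhang et al. (2020), Hirano and Porter (2023), and Niu and Ren (2025). Proschan and Hunsberger (1995) found the largest type I error of a two-stage normal test with a freely chosen second sample size. Their formula reappears in Theorem 3, although APHC has a fixed number of failures and a single prescribed adaptation rule. Bias in pooled adaptive studies is discussed by ter Schure and Grünwald (2019) and Law et al. (2026). We know of no earlier classification of limit laws or worst-case error bound under APHC.

The paper makes three contributions, all for the shape parameter with $n=O(m)$.

1. We classify the limit laws under arbitrary plans and thresholds (Theorem 1). We show that $o(\sqrt m)$ is the exact size of removal that guarantees normality (Theorem 2).
2. We find the sharp upper envelope of the limiting distribution functions (Theorem 3). We also prove a lower bound on the non-coverage of intervals of Wald length that holds for every estimator (Theorem 4).
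3. We determine the critical value that the two-step regression needs, up to an additive constant independent of the number of stress levels (Theorem 5).

Section 2 describes the model. Section 3 treats one stress level, and Section 4 treats the regression. Section 5 evaluates the formulas numerically, and Section 6 concludes.

## 2 The Weibull ALT Model

At a given stress, lifetimes are independent with distribution function $1-\exp\{-(x/\lambda)^\alpha\}$. As in Konar et al. (2026), the shape is linear in inverse temperature and log voltage. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $x^\pm=\max(\pm x,0)$. The variables $W$ and $Z$ are independent standard normals.

### 2.1 Statistical Framework of APHC

A design consists of removals $R_1,\dots,R_m$ and a threshold $T\in(0,\infty]$, with $n=m+\sum R_i$. At the $i$th failure time $X_{(i)}$, we withdraw $R_i$ survivors, provided $X_{(i)}\le T$. The test ends at $X_{(m)}$.

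Let $J=\#\{i\le m:X_{(i)}\le T\}$ and $Q_j=\sum_{i>j}R_i$. The planned and actual numbers at risk before the $i$th failure are
$$\gamma_i=m-i+1+Q_{i-1},\qquad \Gamma_i=m-i+1+Q_{\min(i-1,J)}.$$

A *design sequence* is any sequence of designs with $m\to\infty$ and $n/m$ bounded. The bound may depend on the sequence. Let $\hat\alpha$ be the ML estimator with $\lambda$ unknown, and let $\mathrm{SE}$ be its standard error from the inverse observed information. We study
$$t_m=(\hat\alpha-\alpha)/\mathrm{SE}.$$

### 2.2 Limiting Profiles

A *profile* consists of three objects:

- a number $s_0\in[0,1]$, the fraction of failures seen by the threshold;
- a nonincreasing function $q:[0,s_0)\to[0,\infty)$, the scaled number of removals still to be made;
- a bounded nonincreasing function $\psi:\mathbb R\to[0,\infty)$, with $\psi\le q(s_0-)$ if $s_0>0$, which describes the plan within $O(\sqrt m)$ failures of the threshold.

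For $c\ge0$ and $0<s<1$, put
$$\nu_c(s)=\begin{cases}1-s+q(s),&s<s_0,\\ 1-s+c,&s\ge s_0,\end{cases}\qquad z_c(s)=\int_0^s\frac{dx}{\nu_c(x)},\qquad u_c=\log z_c .$$
For bounded $c$, the function $z_c(s)$ lies between a positive multiple of $s$ and $-\log(1-s)$. Hence $c\mapsto u_c$ is continuous into $L^2(0,1)$. Let $\mu_c$ and $\sigma_c>0$ be the mean and standard deviation of $u_c$ on $(0,1)$, and let $g_c=(u_c-\mu_c)/\sigma_c$.

If $0<s_0<1$, define
$$\tau=z_c(s_0),\qquad d^2=\int_0^{s_0}\nu_c^{-2}\,ds,\qquad e=\frac{1_{(0,s_0)}}{d\,\nu_c}.$$
None of these depends on $c$, and $e$ is a unit vector. Set
$$r_c=\langle g_c,e\rangle=\frac{\tau(\log\tau-1-\mu_c)}{d\,\sigma_c}.\tag{1}$$
If $s_0\in\{0,1\}$, set $e=0$ and $r_c=0$. In all cases $|r_c|<1$. The *law of the profile* is the law of
$$(t,\sigma)=\Big(r_CW+\sqrt{1-r_C^2}\,Z,\ \sigma_C\Big),\qquad C=\psi(W).\tag{2}$$

## 3 ML Estimation of the Shape Parameter

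### 3.1 Limit Laws of $\hat\alpha$ Under APHC

**Theorem 1.** *Fix $(\alpha,\lambda)$. Every design sequence has a subsequence along which $\big(t_m,\ \alpha/(\sqrt m\,\mathrm{SE})\big)$ converges to the law of a profile. Conversely, the law of each profile with $0<s_0<1$ is the limit for a design sequence with fixed $T$ and $n/m\to1+q(0)$.*

*Proof.* **Step 1: the likelihood.** Put $Y_0=0$, $Y_i=(X_{(i)}/\lambda)^\alpha$ and $\tau_m=(T/\lambda)^\alpha$. The first $i-1$ failure times determine $\Gamma_i$. By lack of memory, the variables $E_i=\Gamma_i(Y_i-Y_{i-1})$ are independent standard exponentials (Cramer and Iliopoulos, 2010).

Regard $S_i=E_1+\dots+E_i$ as the first $m$ points of a unit Poisson process $\Pi$, and let $B_m(s)=\{\Pi(ms)-ms\}/\sqrt m$. The finite-dimensional distributions of $B_m$ converge to those of a Brownian motion $B$. For predictable $g$ and $\varepsilon,\eta>0$, Lenglart's inequality gives
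$$P\Big(\Big|\int g\,dB_m\Big|>\varepsilon\Big)\le\frac{\eta}{\varepsilon^2}+P\Big(\int g^2ds>\eta\Big).\tag{3}$$

Let $\zeta_m$ be continuous, with $\zeta_m(0)=0$ and slope $m/\Gamma_i$ on $(S_{i-1}/m,S_i/m]$. Then $\zeta_m(S_i/m)=Y_i$. Put $f_m=(1,\log\zeta_m)^\top$ on $(0,S_m/m]$ and $f_m=0$ afterwards.

On the $Y$ scale, a candidate parameter $(\alpha',\lambda')$ has hazard $e^{\beta_1}y^{\beta_2}$, where $\beta_2=\alpha'/\alpha-1$. The log-likelihood ratio against the true parameter is the concave function
$$l(\beta)=\int\beta^\top f_m\,d\Pi(ms)-m\int\big(e^{\beta^\top f_m}-1\big)\,ds .$$
We have $\zeta_m(s)\ge ms/n$. Since $\Gamma_j\ge m-j+1$, we also have
$$\mathbb E\int_0^{S_m/m}\zeta_m\,ds\le\frac1m\sum_{j\le i\le m}\frac{\mathbb E(E_iE_j)}{m-j+1}\le2 .$$
Consequently
$$\int_0^{S_m/m}(\zeta_m+\zeta_m^{-1/2})\,ds=O_p(1).\tag{4}$$
This bounds the third derivatives of $l/m$ on $|\beta|\le1/4$. With $U_m=\int f_m\,dB_m$ and $I_m=\int f_mf_m^\top ds$, it follows that, uniformly for bounded $h$,
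$$l(h/\sqrt m)=h^\top U_m-\tfrac12h^\top I_mh+o_p(1),\qquad -l''(h/\sqrt m)/m=I_m+o_p(1).\tag{5}$$

**Step 2: the suspended removals.** Put $Y_j^\circ=\sum_{i\le j}E_i/\gamma_i$ and $y_j=\mathbb EY_j^\circ$. Then $J\ge j$ if and only if $Y_j^\circ\le\tau_m$. Let $k=\max\{j\le m:y_j\le\tau_m\}$ and $C_m=Q_J/m$.

By Helly's theorem, pass to a subsequence with $k/m\to s_0$ and $Q_{\lfloor ms\rfloor}/m\to q(s)$ for all $s$. The increments of $y_j$ are at least $1/n$, and $\operatorname{Var}Y^\circ_{\lfloor ms\rfloor}=O(1/m)$ for each $s<1$. Chebyshev's inequality therefore gives $J/m\to s_0$ in probability.

Suppose $0<s_0<1$. Put $d_m^2=\sum_{i\le k}\gamma_i^{-2}$, so that $\sqrt m\,d_m\to d$. Define
$$W_m=(y_k-Y_k^\circ)/d_m=\int e_m\,dB_m,$$
where $e_m=\sqrt m/(\gamma_id_m)$ on $(S_{i-1}/m,S_i/m]$ for $i\le k$, and $e_m=0$ elsewhere. Then $e_m\to e$ in $L^2$, in probability. By (3) and approximation by step functions, $W_m$ converges jointly with $B_m$ to $W=\int e\,dB$.

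Let $j(w)=\max\{j:y_j\le\tau_m+wd_m\}$. Along a further subsequence, $Q_{j(w)}/m\to\psi(w)$ for all $w$, where $\psi$ is nonincreasing and $\psi\le q(s_0-)$. For fixed $w$,
$$j(w)-k=O(\sqrt m),\qquad y_{j(w)}=\tau_m+wd_m+O(1/m).\tag{6}$$
Thus $Y^\circ_{j(w)}-Y_k^\circ$ has variance $O(m^{-3/2})$, and
$$Y^\circ_{j(w)}=\tau_m+d_m\{w-W_m+o_p(1)\}.$$
The events $\{J\ge j(w)\}$ and $\{W_m\ge w\}$ therefore differ with vanishing probability. Applying this on successively finer finite grids of $w$, and using monotonicity, gives $C_m-\psi(W_m)\to0$ in probability. Hence $C_m$ converges jointly with $B_m$ to $C=\psi(W)$.

If $s_0=0$, pass to any joint limit $(C,B)$. For each $\delta>0$, the variable $C_m$ is determined by time $\delta$ with probability tending to one. So $C$ is independent of $B$, and we may write $C=\psi(W)$ with $\psi$ nonincreasing and $W$ independent of $B$. If $s_0=1$, then $u_c$ does not depend on $c$, and we replace $C_m$ and $\psi$ by zero.

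**Step 3: score and information.** Write $\mathbf f_c=(1,u_c)^\top1_{(0,1)}$. For almost every $s<1$, the slope of $\zeta_m$ differs from $1/\nu_{C_m}(s)$ by $o_p(1)$. Bounded convergence gives $f_m-\mathbf f_{C_m}\to0$ uniformly on compact subsets of $(0,1)$, in probability. By (4), $\int|f_m|^4ds=O_p(1)$, and $S_m/m\to1$. Therefore
$$\int|f_m-\mathbf f_{C_m}|^2ds\to0\quad\text{in probability}.\tag{7}$$

Take a finite partition of $[0,1]$ containing $s_0$. Replace $\mathbf f_c$ by its cell averages, and by zero on the first cell to the right of $s_0$, if there is one. As the mesh shrinks, this approximation converges in $L^2$, uniformly for bounded $c$.

At $c=C_m$, the approximation agrees with a predictable process with probability tending to one. Indeed, it does not involve $c$ before $s_0$, and $J$ is known by the end of the omitted cell with probability tending to one. Its integral against $B_m$ is a continuous function of $C_m$ and finitely many increments of $B_m$. Now (3), (7) and the Itô isometry yield
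$$(U_m,I_m)\xrightarrow{d}(U,I)=\Big(\int\mathbf f_C\,dB,\ \int\mathbf f_C\mathbf f_C^\top ds\Big).\tag{8}$$

The matrix $I$ is positive definite, with $(I^{-1})_{22}=\sigma_C^{-2}$. Concavity and (5) give $\sqrt m\,\hat\beta=I_m^{-1}U_m+o_p(1)$. Hence $\sqrt m\,\mathrm{SE}/\alpha$ converges to $1/\sigma_C$, jointly with $t_m$ converging to $(U_2-\mu_CU_1)/\sigma_C$. Given $W$, the last variable is normal with mean $r_CW$ and variance $1-r_C^2$. This is (2).

**Step 4: the converse.** Given a profile, take $T=\lambda\tau^{1/\alpha}$ and put $q(s_0)=q(s_0-)$. Set $Q_m=0$, and for $0\le j<m$ set
$$Q_j=\begin{cases}\lfloor m\,q(\min(j/m,s_0))\rfloor,&y_j\le\tau-m^{-1/4},\\ \lfloor m\,\psi(\sqrt m\,(y_j-\tau)/d)\rfloor,&\text{otherwise}.\end{cases}\tag{9}$$
This is a valid recursion, because $y_j$ involves only $Q_0,\dots,Q_{j-1}$. The $Q_j$ are nonincreasing, so they define a plan.

While the first line applies, $y_j$ is a Riemann sum, and it passes $\tau-m^{-1/4}$ at an index $s_0m+o(m)$. It passes $\tau$ within $nm^{-1/4}+1$ further steps. Thus $k/m\to s_0$. By (6), Step 2 recovers the given $q$ and $\psi$ at their continuity points. Every subsequential limit is therefore the law of the given profile. ∎

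The next lemma records the restrictions that APHC places on a limit law.

**Lemma 1 (Monotonicity).** *The following hold for every profile.*

*(i) $\sigma_c$ is nonincreasing in $c$, and $\sigma_cr_c$ is nondecreasing. The latter is strictly increasing if $0<s_0<1$.*

*(ii) There is $\vartheta\in[0,\pi/2]$ such that $-\sin\vartheta\le r_c\le\cos\vartheta$ for all $c$.*

*Proof.* Let $c<c'$. The ratio $z_c'/z_{c'}'=\nu_{c'}/\nu_c$ equals one before $s_0$, and is increasing and larger than one afterwards. Its weighted running average $z_c/z_{c'}$ has the same properties. So $u_c-u_{c'}$ is nonnegative, nondecreasing, and positive after $s_0$.

Nondecreasing functions have nonnegative covariance, which gives $\sigma_c\ge\sigma_{c'}$. Also $\mu_c>\mu_{c'}$ if $s_0<1$. Together with (1), this proves (i).

Put $\theta_c=\arcsin r_c$. Both $g_c$ and $g_{c'}$ are increasing with mean zero. Splitting off their components along $e$, we get
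$$0\le\langle g_c,g_{c'}\rangle\le r_cr_{c'}+\sqrt{1-r_c^2}\sqrt{1-r_{c'}^2}=\cos(\theta_c-\theta_{c'}).$$
Thus any two angles differ by at most $\pi/2$. Take $\vartheta=(\inf_c\theta_c)^-$. ∎

### 3.2 The Threshold for Asymptotic Normality

**Theorem 2.** *Fix $(\alpha,\lambda)$.*

*(i) If a design sequence has $\max_{i<m}R_i=o(\sqrt m)$, then $t_m\xrightarrow{d}N(0,1)$, whatever the thresholds.*

*(ii) For every $\rho\in(0,1)$ and $\varepsilon>0$, there is a design sequence with fixed $T$, $m/n\to\rho$ and $\max_iR_i\le\varepsilon\sqrt m$, along which $t_m$ converges to a law with negative mean.*

*Proof.* (i) Consider a profile obtained in Theorem 1. If $0<s_0<1$, then (6) gives $Q_{j(w)}-Q_{j(w')}=o(m)$, so $\psi$ is constant. Otherwise $r_c=0$ for all $c$. In both cases $t$ is standard normal.

(ii) Take $q\equiv q_0=1/\rho-1$. The function $z_{q_0}(s)=-\log(1-\rho s)$ does not depend on $s_0$. It is strictly convex, so $z_{q_0}(s)<s\,z_{q_0}(1)$ and $1+\mu_{q_0}<\log z_{q_0}(1)$. We can therefore choose $s_0\in(0,1)$ with $\log\tau=1+\mu_{q_0}$. By (1) and Lemma 1,
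$$r_{q_0}=0,\qquad r_c<0\quad(0\le c<q_0).\tag{10}$$
Take $\psi(w)=(q_0-\eta w^+)^+$ with $\eta>0$. Then $\mathbb Et=\mathbb E(r_{\psi(W)}W)<0$.

In the plan (9), removals occur only at indices $j=s_0m+o(m)$. For large $m$ they satisfy
$$R_j\le1+\frac{\eta m^{3/2}}{d\gamma_j}\le1+\frac{2\eta\sqrt m}{d(1-s_0)}.$$
A small $\eta$ completes the proof. ∎

**Remark 1.** Part (i) extends the normality theorem of Konar et al. (2026), in studentized form, to unequal and unbounded removals and to tests that run past the threshold. Part (ii) shows that the order $o(\sqrt m)$ cannot be enlarged.

### 3.3 The Worst-Case Error of the Normal Approximation

We use two families of extreme profiles, both with $0<s_0<1$.

**Lemma 2 (Extreme profiles).**

*(a) Let $x:\mathbb R\to[0,\infty)$ be nondecreasing. There are profiles along which, almost surely,*
$$(t,\sigma)\to\left(\frac{Z-x(W)W}{\sqrt{1+x(W)^2}},\ \sqrt{1+x(W)^2}\right).$$

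*(b) Let $x>0$ and $w_0\in\mathbb R$. There are profiles indexed by $H\to\infty$ along which, almost surely,*
$$(Ht/\sigma,\ H/\sigma)\to x^{-1}\,1\{W<w_0\}\,(W,1).$$

*Proof.* (a) Let $L\to\infty$, and take $s_0=L^{-2}$, $q\equiv\exp(L^2)$ and $\psi(w)=\exp\{L^2-Lx(w)\}$. Fix $w$, and write $x=x(w)$ and $c=\psi(w)$. Uniformly in $s$, we have $\nu_c\sim q$ before $s_0$ and $\nu_c\sim c$ afterwards. Up to a uniform $o(1)$,
$$u_c(s)+\log c=\begin{cases}\log s-Lx,&s<s_0,\\ \log\{s-s_0+s_0\exp(-Lx)\},&s>s_0.\end{cases}$$
The second expression lies between $\log(s-s_0)$ and $\log s$, and $e\sim L$ on $(0,s_0)$. Thus $u_c+\log c=\log s-xe+o(1)$ in $L^2$. The function $\log s$ has variance one, and the unit vectors $e$ tend weakly to zero. Hence $\sigma_c^2\to1+x^2$ and $\sigma_cr_c\to-x$.

(b) Put $L=H^2$, $s_1=1-L^{-1}$, $s_0=1-L^{-2}$ and $c_1=\exp(L^3-Lx)$. Take $q=\exp(L^3)$ on $[0,s_1)$ and $q=c_1$ on $[s_1,s_0)$, with $\psi(w)=c_11\{w<w_0\}$. Up to a uniform $o(1)$,
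$$u_{c_1}(s)+L^3=\begin{cases}\log s,&s<s_1,\\ Lx+\log\{s-s_1+s_1\exp(-Lx)\},&s>s_1.\end{cases}$$
The logarithms are bounded in $L^2$, and $e-H1_{(s_1,1)}\to0$ in $L^2$. So $(u_{c_1}+L^3)/(Hx)=e+o(1)$ in $L^2$. Since $\int e\to0$, this gives $\sigma_{c_1}\sim Hx$ and $r_{c_1}\to1$.

For $c=0$, we have $u_0\le-L^3$ on $(0,s_1)$, while $u_0\ge-\log(2L^2)$ on the last half of $(s_0,1)$. Therefore
$$\sigma_0^2\ge\frac{s_1}{2L^2}\{L^3-\log(2L^2)\}^2,$$
and $H/\sigma_0\to0$. ∎

Define the distribution function
$$G(z)=\begin{cases}\Phi(z)+\frac14\exp(-z^2/2),&z\le0,\\ 1-\Phi(-z)^2,&z\ge0.\end{cases}$$

**Theorem 3.** *Fix $(\alpha,\lambda)$. For every design sequence and every real $z$,*
$$1-G(-z)\le\liminf P(t_m\le z)\le\limsup P(t_m\le z)\le G(z).$$
*For every $z$, the supremum of $\limsup P(t_m\le z)$ over design sequences equals $G(z)$. In particular, the supremum of the limiting Kolmogorov distances from $N(0,1)$ is $1/4$.*

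*Proof.* By Theorem 1 and Lemma 1(ii), each subsequential limit has the form $t=W\sin\theta+Z\cos\theta$, where the random angle $\theta$ lies in a fixed interval of length $\pi/2$. By rotation invariance, the minimum over that interval is distributed as
$$M=\min_{0\le\theta\le\pi/2}(Z\cos\theta-W\sin\theta),$$
and the maximum is distributed as $-M$.

For $z<0$, the event $\{M\le z\}$ is $\{(Z^-)^2+(W^+)^2\ge z^2\}$. Splitting by quadrant shows that its probability is $\Phi(z)+\frac14\exp(-z^2/2)$. For $z\ge0$, the event $\{M>z\}$ is $\{Z>z,\ W<-z\}$. Thus $M$ has distribution function $G$. Since $t$ has no atoms, the bounds follow.

For sharpness, let $\theta:\mathbb R\to[0,\pi/2]$ be nondecreasing. Apply Lemma 2(a) with $x=\min(\tan\theta,H)$, and let $H\to\infty$. By the converse in Theorem 1, the atomless variable
$$t^*=Z\cos\theta(W)-W\sin\theta(W)$$
is a weak limit of limit laws of $t_m$.

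For $z<0$, take $\sin\theta(w)=\min(w^+/|z|,1)$. For $z\ge0$, take $\theta(w)=\frac\pi2\,1\{w\ge-z\}$. Both choices are nondecreasing. Direct substitution gives $\{t^*\le z\}=\{M\le z\}$ in each case.

Finally, $0\le G-\Phi\le1/4$, with equality on the right at zero. ∎

**Remark 2.** For $z<0$, the value $G(z)$ and the choice of angle are those of Proschan and Hunsberger (1995). The new points are that APHC confines the angle to a quarter circle, and that removal plans can realize the optimal choice in the limit.

### 3.4 A Lower Bound for All Estimators

One might hope to remove the error by correcting the bias of $\hat\alpha$. The next result shows that no estimator achieves this while keeping the ML standard error.

**Theorem 4.** *Fix $(\alpha_0,\lambda_0)$ and $\rho,p\in(0,1)$, and put $z=\Phi^{-1}(1-p/2)$. There are $\delta>0$ and a design sequence, with fixed $T$, $m/n\to\rho$ and a single nonzero removal, such that*
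$$\liminf_m\ \sup_{(\alpha,\lambda)\in\mathcal N}P_{\alpha,\lambda}\big(|\tilde\alpha_m-\alpha|>z\,\mathrm{SE}\big)\ge p+\delta$$
*for every sequence of estimators $\tilde\alpha_m$ and every neighbourhood $\mathcal N$ of $(\alpha_0,\lambda_0)$.*

*Proof.* We use the limiting Bayes method of Blyth (1951), which Joshi (1969) applied to confidence sets. Take $q_0$ and $s_0$ as in (10), with $\psi(w)=q_01\{w\le0\}$, and use the plan (9).

Choose a subsequence that attains the lower limit. We may assume that, under $(\alpha_0,\lambda_0)$, the variable $\sqrt m(\tilde\alpha_m/\alpha_0-1)$ converges jointly with (8) to some $D\in[-\infty,\infty]$. We may generate $D$ from $(U,I)$ by independent randomization.

The matrix $I$ takes only two values, so $\exp(h^\top U-h^\top Ih/2)$ has mean one. It defines a law $P_h$ under which $B$ has drift $h^\top\mathbf f_C$. By (5), Le Cam's third lemma and the portmanteau theorem, the lower limit is at least $\sup_h\mathcal R(h)$, where
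$$\mathcal R(h)=P_h\big(|D-h_2|>z/\sigma_C\big).$$
Suppose $\mathcal R(h)\le p+A^{-2}$ for all $h$. We derive a contradiction when $A$ is large. No constant below depends on $D$.

Put $X=I^{-1}U$, and give $h$ the prior $N(0,A^2\mathrm{Id})$. The posterior is normal, with covariance $\Sigma=(I+A^{-2}\mathrm{Id})^{-1}$ and mean $X^A=X-A^{-2}\Sigma X$. Under the joint law, $\mathbb E|X|^2=O(A^2)$, so $\mathbb E|X^A-X|^2=O(A^{-2})$.

The posterior standard deviation of $h_2$ is $\sigma_C^{-1}+O(A^{-2})$. The normal probability of an interval of given length decreases as its centre moves away from the mean, with a nondegenerate maximum there. So, for some constant $\kappa>0$, the posterior non-coverage is at least
$$p-O(A^{-2})+\kappa\min\{(D-X_2^A)^2,1\}.$$
Averaging and using the assumed bound on $\mathcal R$ gives
$$\mathbb E\min\{(D-X_2)^2,1\}=O(A^{-2}).\tag{11}$$

Under $P_h$, we have $W=\xi+\eta$, where $\xi$ is standard normal and $\eta=\int h^\top\mathbf f_c\,e\,ds$. This is a nonzero linear form in $h$ that does not depend on $c$. Given $\xi$, the variable $\sigma_C(X_2-h_2)$ is $N(r_C\xi,1-r_C^2)$, with $C=\psi(\xi+\eta)$.

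By (10), the conditional probability that its absolute value exceeds $z$ is exactly $p$ when $\xi\le-\eta$. When $\xi>-\eta$, it is a fixed function of $\xi$ that tends to one as $\xi\to\infty$. The unconditional probability therefore exceeds $p$ for all $\eta\le\eta_0$, for some $\eta_0$. By continuity, there is $\varepsilon\in(0,1)$ with
$$P_h\big(|X_2-h_2|>z/\sigma_C+\varepsilon\big)\ge p+\varepsilon\qquad\text{whenever }\eta_0-1\le\eta\le\eta_0 .$$

This strip has prior probability of order $1/A$. By (11), the conditional probability of $|D-X_2|>\varepsilon$ given the strip is $O(1/A)$. So the prior average of $\mathcal R$ on the strip is at least $p+\varepsilon-O(1/A)$. This exceeds $p+A^{-2}$ for a sufficiently large $A$, and we take $\delta=A^{-2}$. ∎

## 4 Testing the Stress Coefficients in the Two-Step Regression

Consider independent tests at $K$ stress levels, with fixed parameters $(\alpha_i,\lambda_i)$. Each test observes $m$ failures and has its own design sequence.

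The least squares estimate of a stress coefficient is $\sum a_i\hat\alpha_i$, with weights determined by the stresses, and its target is $\sum a_i\alpha_i$. The same holds for the fitted shape at a given stress. Propagating the first-step standard errors gives the statistic
$$t_m^a=\frac{\sum a_i(\hat\alpha_i-\alpha_i)}{\big(\sum a_i^2\,\mathrm{SE}_i^2\big)^{1/2}}.$$
The smallest asymptotically valid critical value at one-sided level $p$ is
$$z_p^*=\inf\Big\{z:\ \limsup_mP(t_m^a>z)\le p\ \text{ for all choices of the $K$ design sequences}\Big\}.$$

Discard zero weights, and let $K_+$ and $K_-$ count the positive and negative ones. Put
$$b=\max_w\frac{\varphi(w)^2}{\Phi(-w)}=0.4049\ldots,\qquad \Delta=\sqrt{K_+/2+bK_-}.$$
The maximizer $w_*\approx0.612$ is the cut point in the 27 per cent rule of Kelley (1939).

**Theorem 5.** *For each $p\in(0,1)$ there is a constant $A_p$, depending only on $p$, such that*
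$$|z_p^*-\Delta|\le A_p$$
*for all $K\ge1$, all nonzero weights and all Weibull parameters.*

*Proof.* By Theorem 1, the subsequential limits of $t_m^a$ have the form
$$t^a=\frac{\sum\epsilon_iv_it_i}{(\sum v_i^2)^{1/2}},\qquad \epsilon_i=\operatorname{sign}a_i,\qquad v_i=\frac{|a_i|\alpha_i}{\sigma_i}.$$
Here the subscript $i$ indexes independent variables of the form (2), one for each stress level.

**Lower bound.** Let $H\to\infty$. If $a_i>0$, use Lemma 2(a) with $x(w)=Ha_i\alpha_i/(w^-+H^{-1})$. Then
$$(H\epsilon_iv_it_i,\ H^2v_i^2)\to\big((W_i^-)^2,\ (W_i^-)^2\big).$$
Both coordinates have mean $1/2$.

If $a_i<0$, put $k_*=\varphi(w_*)/\Phi(-w_*)$, and use Lemma 2(b) with $w_0=-w_*$ and $x=|a_i|\alpha_i/k_*$. Then
$$(H\epsilon_iv_it_i,\ H^2v_i^2)\to1\{W_i<-w_*\}\,(-k_*W_i,\ k_*^2).$$
Both coordinates have mean $b$.

Let $N$ and $V$ be the sums of the first and second limiting coordinates. Then $t^a\to N/\sqrt V$ on $\{V>0\}$. Both sums have mean $\Delta^2$, and variance at most an absolute constant times $\Delta^2$. By Chebyshev's inequality, there is $y=y(p)>0$ such that, with probability greater than $p$,
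$$|N-\Delta^2|\le y\Delta\qquad\text{and}\qquad|V-\Delta^2|\le y\Delta .$$
If $\Delta\ge2y$, this event implies $V>0$ and
$$\frac N{\sqrt V}\ge\frac{\Delta-y}{\sqrt{1+y/\Delta}}>\Delta-2y .$$
The portmanteau theorem and the converse in Theorem 1 now give $z_p^*\ge\Delta-2y$. If $\Delta<2y$, it is enough to note that complete samples give $z_p^*\ge\Phi^{-1}(1-p)$.

**Upper bound.** Given $W_1,\dots,W_K$, the variable $t^a$ is normal with variance at most one. Its conditional mean $\bar t$ satisfies
$$\tfrac12(\bar t^{\,+})^2=\sup_{\kappa>0}\sum_iP_i(\kappa),\qquad P_i(\kappa)=\kappa\epsilon_iv_ir_iW_i-\tfrac12\kappa^2v_i^2.\tag{12}$$
We construct majorants $F_i(\kappa)\ge P_i(\kappa)$ that depend only on $W_i$ and satisfy $\sum_i\mathbb EF_i(\kappa)\le\Delta^2/2$. Drop the index $i$, write $x=\kappa v$, and take $\vartheta$ from Lemma 1(ii).

*Positive weight.* Maximizing $xrW-x^2/2$ over $x\ge0$ shows that we may take
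$$F=\tfrac12\{(W^+)^2\cos^2\vartheta+(W^-)^2\sin^2\vartheta\}.$$
Its mean is $1/4$.

*Negative weight, $W\le0$.* Let $x_*$ be the deterministic value of $x$ at $c=\sup\psi$. Lemma 1 gives $x\le x_*$ and $r/x\le\cos\vartheta/x_*$. Hence
$$P\le\frac{x^2}{x_*^2}\Big(x_*W^-\cos\vartheta-\frac{x_*^2}2\Big)\le\Big(x_*W^-\cos\vartheta-\frac{x_*^2}2\Big)^+=:F .$$
This vanishes if $\cos\vartheta=0$. Otherwise, with $w=x_*/(2\cos\vartheta)$,
$$\mathbb E(F;\,W\le0)=x_*\varphi(w)\cos\vartheta-\tfrac12x_*^2\,\Phi(-w)\le\tfrac b2\cos^2\vartheta .$$

*Negative weight, $W>0$.* Put $\bar x=\min(x,2\sin\vartheta)$. Completing the square in $x-\bar x$ gives
$$P\le xW\sin\vartheta-\tfrac12x^2\le\bar xW\sin\vartheta-\tfrac12\bar x^2+\tfrac12\{(W-2)^+\}^2\sin^2\vartheta=:F .$$
By Lemma 1(i), $\bar x$ is nonincreasing in $W$, so
$$\mathbb E(\bar xW\mid W>0)\le\sqrt{2/\pi}\ \mathbb E(\bar x\mid W>0).$$
Also $\mathbb E\{(W-2)^+\}^2=5\Phi(-2)-2\varphi(2)<0.006$. Maximizing the resulting quadratic in $\bar x$ yields
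$$\mathbb E(F;\,W>0)\le\tfrac12\Big(\frac1\pi+0.006\Big)\sin^2\vartheta\le\tfrac b2\sin^2\vartheta .$$
Thus $\mathbb EF\le b/2$ for a negative weight, as required.

It remains to control
$$\Xi=\sup_\kappa\Big|\sum_i\{F_i(\kappa)-\mathbb EF_i(\kappa)\}\Big|.$$
As a function of $\kappa$, each $F_i$ is first nondecreasing and then nonincreasing. The formulas show that it is a difference of two nonnegative, continuous, nondecreasing functions bounded by $2+W_i^2$.

Let $\Lambda(\kappa)\in\mathbb R^K$ be either of the resulting vectors of monotone functions, and put $\Omega^2=\sum(2+W_i^2)^2$. For $\kappa<\kappa'$,
$$|\Lambda(\kappa')-\Lambda(\kappa)|^2\le|\Lambda(\kappa')|^2-|\Lambda(\kappa)|^2 .$$
So the range of $\Lambda$ is covered by at most $1+\varepsilon^{-2}$ balls of radius $\varepsilon\Omega$. Symmetrization and Dudley's entropy bound (van der Vaart and Wellner, 1996, Sections 2.2–2.3) give
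$$\mathbb E\,\Xi\le\text{const}\cdot\mathbb E\,\Omega\,\Big(1+\int_0^1\sqrt{\log(1+\varepsilon^{-2})}\,d\varepsilon\Big)\le\text{const}\cdot\sqrt K,$$
with absolute constants.

By (12), $\bar t\le\sqrt{\Delta^2+2\Xi}\le\Delta+\Xi/\Delta$. Since $\Delta^2\ge bK$, we obtain $\mathbb E(t^a-\Delta)^+\le A$ for an absolute constant $A$. Markov's inequality and the portmanteau theorem give $z_p^*\le\Delta+A/p$. ∎

**Remark 3.** Growth of order $\sqrt K$ needs neither heavy censoring nor different designs at different levels. Fix any $\rho<1$, suppose that stress has no effect, and use the design of Theorem 2(ii) at every level. The fitted shape at the mean covariate value has $a_i=1/K$. By the law of large numbers,
$$\frac{t^a}{\sqrt K}\to\frac{\mathbb E(r_CW/\sigma_C)}{(\mathbb E\sigma_C^{-2})^{1/2}}\qquad(K\to\infty).\tag{13}$$
The limit is negative by (10). The coverage of the usual interval therefore tends to zero as first $m\to\infty$ and then $K\to\infty$.

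## 5 Numerical Illustration

The numbers in this section are evaluations of the limiting formulas. The table gives the consequences of Theorem 3 for a lower-tailed test at one stress level.

| Nominal level | Normal critical value | Worst-case limiting level | Smallest valid critical value |
|---|---|---|---|
| 0.050 | 1.645 | 0.1146 | 2.057 |
| 0.025 | 1.960 | 0.0616 | 2.353 |
| 0.010 | 2.326 | 0.0267 | 2.700 |

For a moderate design, let $n=2m$, schedule all removals at failure $m/10$, and let $T$ be the 5% lifetime quantile. The profile is $s_0=0.1$, $q\equiv1$ and $\psi(w)=1\{w\le0\}$. It gives
$$(\sigma_1,r_1)\approx(1.080,-0.710),\qquad(\sigma_0,r_0)\approx(1.480,-0.687).$$
At one stress level the limit of $t_m$ has mean about $0.009$, which would be hard to notice. Yet the right side of (13) is about $0.095$. With the 50 stress levels used by Konar et al. (2026), this corresponds to a shift of about $0.67$ standard errors.

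## 6 Concluding Remarks

When $n=O(m)$, normal inference for the Weibull shape under APHC is asymptotically valid for all thresholds if the intermediate removals are $o(\sqrt m)$. Larger removals cause errors when the threshold falls within sampling error of the time at which they are due. Whether this happens depends on the unknown parameters, and Theorem 4 shows that recentring the interval cannot always compensate. The two-step regression accumulates these errors, so its worst-case critical value grows like $\sqrt K$.

Our sharp constants are approached by designs with $m/n$ close to zero. The exact worst case at a fixed ratio $m/n$ remains open, as do the exact two-sided error at one stress level and the corresponding constants for the scale parameter.
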